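# An Optimal Parallel Quantum Algorithm for Approximating Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many rounds of quantum walk steps $P$ processors need to estimate a Gibbs partition function. Consider a Hamiltonian $H:\Omega\to\{0,\dots,n\}$ with $n<|\Omega|$ and Markov chains of spectral gap $\delta$, and let $L=\sqrt{\ln|\Omega|\ln(n+1)}$. We reach relative error $\epsilon$ in
$$O\left(\frac{1}{\sqrt\delta}\left(\frac{L}{\epsilon P}+L+\log\frac1\epsilon\right)\right)$$
rounds, using $O(L/(\epsilon\sqrt\delta))$ steps in total. Compared with the algorithm of Cornelissen and Hamoudi [CH23] and the recent product estimator of Zhang [Zha26], the depth is exponentially smaller in $1/\epsilon$ and the total cost is also lower. We prove that all three terms are necessary in the black-box model, even with $|\Omega|^{\Omega(1)}$ processors.

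The algorithm runs entangled annealing sweeps that write the logarithm of the partition function into a common phase. Each sweep is built from exact subroutines, so its accuracy is paid for once, additively.

## 1 Introduction

Many counting problems ask for the number of zero-energy configurations of a Hamiltonian $H:\Omega\to\{0,\dots,n\}$. This number is the value at $\beta=\infty$ of the *partition function*
$$Z(\beta)=\sum_{x\in\Omega}e^{-\beta H(x)},$$
which normalizes the Gibbs distribution $\pi_\beta(x)=e^{-\beta H(x)}/Z(\beta)$. Throughout, we assume $n\ge1$ and $Z(\infty)\ge1$, and we fix
$$q\ge\max\{\ln|\Omega|,\ln(n+1)\},\qquad L=\sqrt{q\ln(n+1)}.$$

Simulated annealing starts from $Z(0)=|\Omega|$ and estimates the ratios $Z(\beta_{i+1})/Z(\beta_i)$ along a *cooling schedule*. Štefankovič, Vempala and Vigoda [SVV09] showed that $\tilde O(q/\epsilon^2)$ Gibbs samples suffice for relative error $\epsilon$. The classical sample complexity is now known to be of order $L^2/\epsilon^2$ [Kol18, GLY+26], and the sampling parallelizes well [HKL+26].

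Quantum algorithms use the qsamples $|\pi_\beta\rangle=\sum_x\sqrt{\pi_\beta(x)}|x\rangle$. A Markov chain with spectral gap $\delta$ yields a reflection through $|\pi_\beta\rangle$ in $\tilde O(1/\sqrt\delta)$ quantum walk steps [Sze04, MNRS11]. A series of works [WCNA09, Mon15, HW20, AHN+22] led to the bound $\tilde O(q^{3/4}/(\epsilon\sqrt\delta))$ of Cornelissen and Hamoudi [CH23]. In a paper on volume estimation, Zhang [Zha26] gave a product estimator that uses $\tilde O(\ell/\epsilon)$ reflections on a schedule of length $\ell$, which corresponds to $\tilde O(\sqrt q/(\epsilon\sqrt\delta))$ steps here. Chen and Nannicini [CN24] showed that $\Omega(1/\epsilon)$ reflections are necessary.

These quantum bounds concern sequential computations, whose length grows like $1/\epsilon$. Quadratic speed-ups need not parallelize: $P$ processors accelerate unstructured search only by a factor $\sqrt P$ [Zal99]. Estimating a mean under a bound on the relative variance alone can encode such a search.

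### 1.1 Contributions

We show that the speed-up for partition functions parallelizes perfectly down to a certain depth, and no further.

**Theorems 3.3 and 4.1 (Informal).** *With $P$ processors, $Z(\infty)$ can be estimated to relative error $\epsilon$ in*
$$O\left(\frac{1}{\sqrt\delta}\left(\frac{L}{\epsilon P}+L+\log\frac1\epsilon\right)\right)$$
*rounds and $O(L/(\epsilon\sqrt\delta))$ walk steps in total. The number of rounds is optimal up to a constant factor when $n\ge q$, the parameters $\epsilon,\delta$ are below a constant, and $P,1/\epsilon,1/\delta\le e^{cq}$ for a constant $c>0$.*

Thus one algorithm attains both the optimal total cost and the optimal depth. With $1/\epsilon$ processors, every accuracy $\epsilon\ge e^{-L}$ takes the same number of rounds as constant accuracy, up to a constant factor.

| | Total walk steps | Rounds with enough processors |
|---|---|---|
| [WCNA09] | $\tilde O(q^2/(\epsilon\sqrt\delta))$ | – |
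| [HW20, AHN+22] | $\tilde O(q/(\epsilon\sqrt\delta))$ | – |
| [CH23] | $\tilde O(q^{3/4}/(\epsilon\sqrt\delta))$ | – |
| [Zha26] | $\tilde O(\sqrt q/(\epsilon\sqrt\delta))$ | – |
| **This work** | $\Theta(L/(\epsilon\sqrt\delta))$ | $\Theta((L+\log(1/\epsilon))/\sqrt\delta)$ |

*Table 1. Quantum algorithms for partition functions. The tilde hides polylogarithmic factors, including in $n$. The fourth row evaluates Zhang's estimator on a schedule of length $\tilde O(\sqrt q)$, with qsamples supplied for free.*

As in [CH23], we count walk steps and do not optimize the other gates. We also charge for evaluations of $H$. We allow the temperature of a walk step to be held in a quantum register. Remark 3.4 removes this feature at a polylogarithmic cost.

### 1.2 Proof overview

**Entangled annealing sweeps (Section 3).** Bridge sampling [Ben76, MW96] expresses each ratio through two means of bounded variables. Following Zhang [Zha26], we add the logarithms of these means into one phase. We then spread the phase estimation over processors sharing a GHZ-type state. This principle comes from quantum metrology [GLM06], and Oshio, Wada and Yamamoto [OWY25] used it to estimate one amplitude in depth $O(1/(\epsilon P)+\log P)$.

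Together, these ideas suggest our upper bound up to polylogarithmic factors. Two obstacles remain. Each processor must have error $O(1/P)$, and enforcing this at every temperature multiplies the depth by a logarithm. Also, the schedule must be found with $O(1)$ reflections per temperature on average.

**Exact subroutines (Section 2).** We use the transducers of Belovs, Jeffery and Yolcu [BJY24]. Exact transducers for reflections and annealing are known [ARZ26, CAG26], and transducers have been used to remove logarithmic overheads in other problems [CGWZ26, ADS+26]. We claim no priority for these principles. The generic conversion of a transducer into a circuit has cost polynomial in the inverse error, so we prove the high-precision version we need. We attach a variable $z$ to each query and show that analyticity near $z=1$ makes the cost of accuracy additive. We then verify this property for reflections, annealing steps and logarithmic phases.

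**Lower bound (Section 4).** The hard instances are paths of randomly labeled cells. Their energies use many scales, in the spirit of classical lower bounds [Kol18, GLY+26]. An algorithm discovers only one cell per round, by a hybrid argument of the kind used against parallel fast-forwarding [CCH+23]. A small change spread along the path gives the term $L/(\epsilon P)$. For that term we use a theorem of Belovs and Rosmanis [BR20] to show that cell sizes cannot be measured directly.

## 2 Exact and composable quantum subroutines

### 2.1 Queries and filters

For each $\beta\in[0,\infty)$, let $M_\beta$ be an ergodic reversible Markov chain with stationary distribution $\pi_\beta$ and second-largest eigenvalue at most $1-\delta$, where $\delta\in(0,1]$. It is accessed through a unitary $U_\beta$ on two registers with basis $\Omega\cup\{\perp\}$, such that
$$U_\beta|x,\perp\rangle=\sum_y\sqrt{M_\beta(x,y)}\,|x,y\rangle\qquad(x\in\Omega).$$
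With the isometry $V_0|x\rangle=|x,\perp\rangle$, the quantum walk operator is
$$W_\beta=(2V_0V_0^\dagger-I)\,U_\beta^\dagger\,\mathrm{SWAP}\,U_\beta.$$

A *query* $O$ applies one of $I$, $U_\beta$, $U_\beta^\dagger$ and $O_H:|x,k\rangle\mapsto|x,k\oplus H(x)\rangle$, as selected by a control register. The temperature ranges over a finite set chosen by the algorithm, so $O$ acts on a finite-dimensional space $\mathcal Q$. An algorithm with $P$ processors makes at most $P$ simultaneous queries per *round*, with input-independent operations between rounds [JMW17]. It knows $\Omega,n,q,\delta$ and $\epsilon$.

The next object is the transfer function of a transducer, with contractions allowed in place of unitaries.

**Definition 2.1 (Filter).** Let $\Gamma$ be an input-independent contraction on $\mathcal H\oplus(\mathcal K\otimes\mathcal Q)$, where $\mathcal H,\mathcal K$ are Hilbert spaces. For $|z|<1$ and $\xi\in\mathcal H$, there are unique $\zeta,v$ with
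$$\Gamma(\xi\oplus zOv)=\zeta\oplus v.\tag{1}$$
The analytic operator-valued function defined by $F(z)\xi=\zeta$ is called a *filter*.

Existence, uniqueness and analyticity follow from a Neumann series. Taking norms in (1) gives $\|F(z)\|\le1$. We call $\mathcal K\otimes\mathcal Q$ the private space, and write $\mathrm{Cay}(S)=(I+S)(I-S)^{-1}$.

**Lemma 2.2 (Closure properties).**

1. *Input-independent contractions and $zI,zU_\beta,zU_\beta^\dagger,zO_H$ are filters. Filters are closed under products, finite direct sums, tensoring with an identity, and compression by an input-independent isometry.*
2. *Let $S$ be a filter with $S(0)=0$, let $V$ be an input-independent isometry, and let $f$ be analytic with $|f|\le1$ on the right half-plane. Then $f(V^\dagger\mathrm{Cay}(S(z))V)$ is a filter.*

*Proof.* Exchanging the two summands of $\mathcal Q\oplus\mathcal Q$ gives $zO$, and the listed queries are compressions of it. For a product, apply the two contractions in turn, each with its own private space. The rest of part 1 is immediate.

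*Feedback.* Let $F$ be a filter on $\mathcal H_1\oplus\mathcal H_2$ with $F_{22}(0)=0$. By the Schwarz lemma, $\|F_{22}(z)\|\le|z|$. We claim that
$$F^\flat=F_{11}+F_{12}(I-F_{22})^{-1}F_{21}$$
is a filter. The $(\mathcal H_2,\mathcal H_2)$ block of $\Gamma$ is zero. So for each $\xi,w$ there is a unique $y\in\mathcal H_2$ such that $\Gamma(\xi\oplus y\oplus w)$ has the form $\zeta\oplus y\oplus v$. The map $\xi\oplus w\mapsto\zeta\oplus v$ is an input-independent contraction. When $w=zOv$ we have $F(z)(\xi\oplus y)=\zeta\oplus y$, and hence $\zeta=F^\flat(z)\xi$.

*Part 2.* Take $\mathcal H_1$ to be the image of $V$. The Schur complement formula gives $V^\dagger(I-S)^{-1}V=(I-S^\flat)^{-1}$, so $V^\dagger\mathrm{Cay}(S)V=\mathrm{Cay}(S^\flat)$. By Lemma A.1, $f(\mathrm{Cay}(w))=a+wb(I-wd)^{-1}c$ for a contraction with blocks $a,b,c,d$. Feedback applied to the filter
$$\left(\begin{pmatrix}a&b\\c&d\end{pmatrix}\otimes I\right)\begin{pmatrix}I&0\\0&I\otimes S^\flat(z)\end{pmatrix}$$
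yields $aI+\sum_{k\ge0}(bd^kc)S^\flat(z)^{k+1}=f(\mathrm{Cay}(S^\flat(z)))$. ∎

**Definition 2.3.** Let $\tau\ge2$ and $0<\rho\le1/\tau$. A filter $F$ is a *$(\tau,\rho)$-filter for* a finite-dimensional unitary $A$ if it continues analytically to a neighborhood of the disc $|z-1|\le\rho$, and on that disc
$$\|F(z)-A\|\le\tau|z-1|.$$
When $\rho=1/\tau$ we call it a *$\tau$-filter*.

Direct sums preserve these parameters. A product of $k$ many $\tau$-filters is a $2k\tau$-filter, since $(1+x)^k-1\le2kx$ for $0\le x\le1/k$.

### 2.2 Compilation into circuits

The next algorithm runs a filter on a train of input slots and takes a weighted sum of the outputs.

**Algorithm 1. Windowed execution of $\Gamma$, given $N$ and a random integer $0\le J<N$ of known law.**

1. Create $2N$ slots, each a copy of $\mathcal H$, in direct sum with the private space. Load $\xi/\sqrt N$ into slots $0,\dots,N-1$.
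2. For $t=0,\dots,2N-1$, apply $O$ to the private space, then apply $\Gamma$ to slot $t$ and the private space.
3. Return $\sum_tc_t\zeta_t$, where $\zeta_t$ is the content of slot $t$ and $c_t=\Pr[J+N-1\ge t]/(2\sqrt N)$.

**Theorem 2.4 (Compilation).** *Suppose $A_1,\dots,A_\ell$ have $(\tau,\rho)$-filters, and let $A=A_\ell\cdots A_1$ and $\eta\in(0,1/2)$. There is a circuit with*
$$O\left(\ell\tau+\log(1/\eta)/\rho\right)$$
*queries that maps each unit vector $\xi\otimes|0\rangle$ to within distance $\eta$ of $A\xi\otimes|0\rangle$. It depends only on $\tau,\rho,\eta$ and the underlying contractions.*

*Proof.* Let $F(z)=\sum_kF_kz^k$ be the product filter. Then $F(1)=A$, and $\|F(z)\|\le e^a$ on $|z-1|\le\rho$, where $a=\ell\tau\rho$. Put $K=\lceil9/\rho\rceil$ and $N=mK$, with $m\ge1$ chosen below. Let $J$ be a sum of $m$ independent uniform variables on $\{0,\dots,K-1\}$.

*Averaged partial sums.* Write $\Sigma_j=\sum_{k\le j}F_k$. The function $G(z)=(A-F(z))/(1-z)$ has Taylor coefficients $A-\Sigma_j$ and a removable singularity at $1$. For every $j\ge0$, Cauchy's formula gives
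$$A-\mathbb E[\Sigma_{J+j}]=\frac1{2\pi i}\oint G(z)\,z^{-j-1}\,\mathbb E[z^{-J}]\,dz.$$
We integrate over the boundary of $\{|z|\le r\}\cup\{|z-1|\le\rho\}$ and let $r\uparrow1$ in the resulting bound. On these contours, $\|G(z)\|\le2e^a/|z-1|$. On the limiting contour, $1\le|z|\le3/2$ and $|z-1|\ge\rho$, so
$$|\mathbb E[z^{-J}]|=\left|\frac{1-z^{-K}}{K(1-z^{-1})}\right|^m\le\left(\frac{\rho}{3|z-1|}\right)^m\le\frac{3^{-m}\rho}{|z-1|}.$$
Since $\oint\rho|z-1|^{-2}|dz|=O(1)$, we obtain, uniformly in $j$,
$$\|A-\mathbb E[\Sigma_{J+j}]\|=O(e^a3^{-m}).\tag{2}$$

*Output of Algorithm 1.* Let $\xi_s$ be the initial content of slot $s$. Comparing powers of $z$ in (1) shows that $\zeta_t=\sum_{s\le t}F_{t-s}\xi_s$. The algorithm therefore applies
$$B=\frac1{2N}\sum_{s=0}^{N-1}\mathbb E[\Sigma_{J+N-1-s}],$$
and (2) gives $\|B-A/2\|=O(e^a3^{-m})$.

*Implementation.* By induction on $t$, the private vector stays in $\mathcal K_t\otimes\mathcal Q$ for an input-independent finite-dimensional $\mathcal K_t$. We may thus compress $\Gamma$ to a finite-dimensional space. Step 3 is a contraction because $\sum_tc_t^2\le1$. Dilating each contraction with a fresh qubit gives a unitary circuit with $2N$ queries and top-left block $B$.

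Lemma A.2 turns this block into $3B-4BB^\dagger B=A+O(e^a3^{-m})$. Some $m=O(a+\log(1/\eta))$ makes the error at most $\eta^2/2$. The output is a unit vector, so its distance from $A\xi\otimes|0\rangle$ is then at most $\eta$. The cost is $6mK=O(\ell\tau+\log(1/\eta)/\rho)$. ∎

### 2.3 Reflection through a Gibbs state

**Proposition 2.5 (Exact reflection).** *The unitary $2|\pi_\beta\rangle\langle\pi_\beta|-I$ has a $(30/\sqrt\delta)$-filter.*

*Proof.* The matrix $D=V_0^\dagger W_\beta V_0$ has entries $\sqrt{M_\beta(x,y)M_\beta(y,x)}$. It is symmetric, it fixes $|\pi_\beta\rangle$, and its other eigenvalues are at most $1-\delta$. From $V_0^\dagger(W_\beta+W_\beta^{-1})=2DV_0^\dagger$ we get $V_0^\dagger W_\beta^kV_0=T_k(D)$, where $T_k$ is the Chebyshev polynomial. With $w=z^2$,
$$V_0^\dagger\mathrm{Cay}(wW_\beta)V_0=I+2\sum_{k\ge1}w^kT_k(D)=(1-w^2)(I-2wD+w^2I)^{-1}.$$
Apply Lemma 2.2 with $f(y)=(\kappa y-1)/(\kappa y+1)$ and $\kappa=\sqrt\delta$. We examine each eigenvalue $\lambda$ of $D$ for $|1-w|\le\kappa/10$.

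If $\lambda=1$, then $y=(1+w)/(1-w)$, and
$$|f(y)-1|=\frac{2|1-w|}{|\kappa(1+w)+1-w|}\le\frac{2|1-w|}\kappa.$$
If $\lambda\le1-\delta$, then $|1-2w\lambda+w^2|=|(1-w)^2+2w(1-\lambda)|\ge\delta$. Hence $|\kappa y|\le3|1-w|/\kappa\le0.3$, and
$$|f(y)+1|=\frac{2|\kappa y|}{|1+\kappa y|}\le\frac{9|1-w|}\kappa.$$
The denominators do not vanish, which gives the analytic continuation. Finally, $|1-w|\le3|1-z|$. ∎

### 2.4 Functions of an overlap

Let $a,b$ be unit vectors with $\langle a|b\rangle=\cos\varphi$, where $\varphi\in[0,\pi/2]$. Write $R_a=2|a\rangle\langle a|-I$, and similarly for $b$. The operator $G=R_bR_a$ rotates their plane by $2\varphi$, from $a$ towards $b$, and fixes its orthogonal complement.

**Proposition 2.6 (Overlap subroutines).** *Suppose $R_a$ and $R_b$ have $\tau$-filters.*

1. *(Annealing.) If $\langle a|b\rangle\ge0.9$, there is an $O(\tau)$-filter for a unitary mapping $a$ to $b$.*
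2. *(Logarithmic phase.) If $\langle a|b\rangle\ge1/25$ and $\theta\in[-1,1]$, there is an $O(\tau)$-filter for a unitary mapping $a$ to $e^{i\theta\ln\langle a|b\rangle}a$.*
3. *(Smooth functions.) Fix a real, smooth, $2\pi$-periodic function $g$. For every $d\ge1$ and every overlap, there is an $(O(\tau),\Omega(1/(d\tau)))$-filter for a unitary within $O(d^{-2})$ of $e^{ig(\arg G)}$.*

*None of the constructions uses the value of the overlap.*

*Proof.* Write $\mathrm{Re}\,Y=(Y+Y^\dagger)/2$, and consider
$$X=\sum_{k=0}^d\mathrm{Re}(c_kG^k),\qquad\sum_k(k+1)|c_k|=O(1).$$
Let $f$ be analytic with $|f|\le1$ on the upper half-plane. Suppose it continues analytically, with $|f|=O(1)$, to a constant-width neighborhood of a real interval containing the spectrum of $X$, and that $|f|=1$ on this interval. We first show that $f(X)$ has an $(O(\tau),\Omega(1/(d\tau)))$-filter.

Write $c_k=|c_k|\omega_k$ with $|\omega_k|=1$. The Hermitian unitary
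$$R_k=\begin{pmatrix}0&\omega_kG^k\\\bar\omega_kG^{-k}&0\end{pmatrix}$$
satisfies $\langle+|R_k|+\rangle=\mathrm{Re}(\omega_kG^k)$. It has an $O((k+1)\tau)$-filter $R_k(z)$, which we multiply by $z$ so that it vanishes at $0$. Set
$$Y_k(z)=i\,\mathrm{Cay}(-iR_k(z))=(R_k(z)+iI)(I+iR_k(z))^{-1},\qquad X(z)=\sum_k|c_k|\,\langle+|Y_k(z)|+\rangle.$$
Then $X(z)=i\sigma V^\dagger\mathrm{Cay}(S(z))V$, where
$$\sigma=\sum_k|c_k|,\qquad S(z)=\bigoplus_k(-iR_k(z)),\qquad V=\sum_k\sqrt{|c_k|/\sigma}\,|k\rangle|+\rangle\otimes I.$$
Lemma 2.2, applied to $y\mapsto f(i\sigma y)$, shows that $f(X(z))$ is a filter.

The map $w\mapsto(w+i)/(1+iw)$ fixes $\pm1$, and $\|(I+iR_k)^{-1}\|=1/\sqrt2$. So on a disc of radius $\Omega(1/(d\tau))$ around $1$, each $Y_k$ is analytic with $\|Y_k(z)-R_k\|=O((k+1)\tau|z-1|)$. It follows that $\|X(z)-X\|=O(\tau|z-1|)$.

Express $f(X(z))$ as a Cauchy integral on a contour at constant distance from the interval. Since $X$ is Hermitian, its resolvent is $O(1)$ there. After shrinking the disc by a constant factor, the resolvent identity shows that $f(X(z))$ is analytic and $\|f(X(z))-f(X)\|=O(\tau|z-1|)$.

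*Annealing.* Take $X=\mathrm{Re}(-iG)$, whose spectrum lies in $[-0.8,0.8]$, and $f(x)=\exp(\frac i2\arcsin x)$. The principal arcsine preserves the upper half-plane, so $f$ qualifies. The unitary $f(X)$ is the rotation by $\varphi$.

*Logarithmic phase.* For $\theta\ge0$, take $X=\mathrm{Re}\,G$ and $f(x)=((1+x)/2)^{i\theta/2}$. For $\theta<0$, take $X=-\mathrm{Re}\,G$ and $f(x)=((1-x)/2)^{i\theta/2}$. With principal branches, $|f|\le1$ on the upper half-plane in both cases. The spectrum of $(I+\mathrm{Re}\,G)/2$ lies in $[1/625,1]$, and $a$ has eigenvalue $\cos^2\varphi$.

*Smooth functions.* The Fourier coefficients of $g$ are $O(k^{-3})$. Let $X$ be the degree-$d$ Fourier truncation evaluated at $\arg G$, and take $f(x)=e^{ix}$. ∎

From now on $|\pi_\beta\rangle$ carries an extra qubit in state $|0\rangle$. Its reflection is the direct sum of the previous one with $-I$. We use two consequences of the proposition.

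**Means are overlaps.** For $\chi:\{0,\dots,n\}\to[0,1]$, let $T_\chi$ rotate the extra qubit so that $|0\rangle$ keeps amplitude $\chi(H(x))$. This takes two queries. For $a=|\pi_\beta\rangle$ and $b=T_\chi a$, we have $\langle a|b\rangle=\mathbb E_{\pi_\beta}[\chi(H)]$. Both $R_a$ and $R_b=T_\chi R_aT_\chi^\dagger$ have $O(1/\sqrt\delta)$-filters.

**Nondestructive tests.** Fix thresholds $s_0<s_1$. Choose a smooth even $g$ with $g(2\varphi)=0$ when $\cos\varphi\le s_0$, and $g(2\varphi)=\pi/2$ when $\cos\varphi\ge s_1$. Conjugating $e^{ig(\arg G)}\oplus e^{-ig(\arg G)}$ by a Hadamard gate gives
$$|0\rangle a\mapsto\big(\cos g(2\varphi)\,|0\rangle+i\sin g(2\varphi)\,|1\rangle\big)\,a.$$
This *ideal test* preserves $a$. It answers $0$ if the overlap is at most $s_0$, and $1$ if it is at least $s_1$. Part 3 provides filters for approximations of it.

## 3 Partition function estimation

We first compute a schedule together with a typical energy for each step. We then run entangled sweeps along it.

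### 3.1 Cooling schedule

For a step from $\beta$ to $\beta+\Delta$, define its *slope* $\mu=\Delta^{-1}\ln(Z(\beta)/Z(\beta+\Delta))$.

**Lemma 3.1 (Concentration).** *If $\langle\pi_\beta|\pi_{\beta+\Delta}\rangle\ge0.99$, then $|H-\mu|\le1/\Delta$ with probability at least $6/7$ under both distributions.*

*Proof.* We have $\sum_x(\sqrt{\pi_\beta(x)}-\sqrt{\pi_{\beta+\Delta}(x)})^2\le0.02$, and the likelihood ratio is $e^{-\Delta(H(x)-\mu)}$. A point with $|H(x)-\mu|>1/\Delta$ contributes at least $(1-e^{-1/2})^2>0.15$ times the larger of its two probabilities. Such points have mass at most $2/15<1/7$. ∎

Consider temperatures $0=\beta_0<\dots<\beta_\ell$ and reals $t_0,\dots,t_{\ell-1}$. Write $\Delta_i=\beta_{i+1}-\beta_i$, and let $\mu_i$ be the slope of step $i$. We call the schedule *good* if $\beta_\ell\ge q$ and, for all $i$,
$$\langle\pi_{\beta_i}|\pi_{\beta_{i+1}}\rangle\ge0.99,\qquad|t_i-\mu_i|\le2/\Delta_i.$$

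**Algorithm 2. Schedule generation.**

1. Set $\beta=0$, $\Delta=1/n$ and $t=0$. Prepare the uniform superposition $|\pi_0\rangle$.
2. While $\beta<q$, test $\langle\pi_\beta|\pi_{\beta+\Delta}\rangle$ with thresholds $0.99$ and $0.995$.
   - If the answer is $0$ (*rejection*), halve $\Delta$.
   - If the answer is $1$ (*acceptance*), test $\Pr_{\pi_\beta}[H\le t+j/\Delta]$ with thresholds $1/7$ and $6/7$, for $j=-8,\dots,8$. Take the least $j$ with answer $1$, or $j=8$ if there is none. Set $t\leftarrow t+j/\Delta$ and record $(\beta,t)$. Anneal to $|\pi_{\beta+\Delta}\rangle$, set $\beta\leftarrow\beta+\Delta$, and double $\Delta$.
3. Output the records and the final $\beta$.

**Proposition 3.2 (Schedule generation).** *With $O(L/\sqrt\delta)$ queries, one can output a schedule of length $O(L)$ that is good with probability at least $0.9$.*

*Proof.* We first assume ideal tests and exact annealing. The analysis covers every sequence of answers that the ideal tests can give.

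*Correctness.* Let $\mathrm{med}(\beta)$ be a median of $H$ under $\pi_\beta$. We maintain the invariant $|t-\mathrm{med}(\beta)|\le6/\Delta$. It holds initially and survives rejections.

At an acceptance the overlap exceeds $0.99$. By Lemma 3.1, both $\mathrm{med}(\beta)$ and $\mathrm{med}(\beta+\Delta)$ are within $1/\Delta$ of $\mu$, so $|t-\mu|\le7/\Delta$. An energy test answers $0$ when its cutoff is below $\mu-1/\Delta$, and $1$ when its cutoff is at least $\mu+1/\Delta$. The updated $t$ is therefore within $2/\Delta$ of $\mu$. It is within $3/\Delta=6/(2\Delta)$ of the next median, as required.

*Number of iterations.* Always $\Delta\le\beta+1$, so all temperatures are at most $2q+1$. The function $e(\beta)=1+\mathbb E_{\pi_\beta}[H]$ is nonincreasing with values in $[1,n+1]$. Since $e=1-(\ln Z)'$, we have $\int_0^{2q+1}e\le3q+1$. Put $u=\sqrt{q/\ln(n+1)}\ge1$. We count three kinds of iterations.

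(a) *Rejections with $\Delta e(\beta)\le2u$.* Convexity of $\ln Z$ gives
$$0.005\le-\ln\langle\pi_\beta|\pi_{\beta+\Delta}\rangle=\ln\frac{\sqrt{Z(\beta)Z(\beta+\Delta)}}{Z(\beta+\Delta/2)}\le\frac\Delta4\big(e(\beta)-e(\beta+\Delta)\big).$$
Between two rejections of the same length $\Delta$, a step of length $\Delta/2$ is accepted. So a point $\gamma$ lies in at most two rejected intervals $[\beta,\beta+\Delta)$ of each length. Those of kind (a) have lengths $2^k/n\le2u/e(\gamma)$, with sum at most $8u/e(\gamma)$. Summing the displayed inequality bounds their number by
$$50\int_0^\infty(-e'(\gamma))\frac{8u}{e(\gamma)}\,d\gamma\le400L.$$

(b) *Acceptances with $\Delta e(\beta)\ge u/2$.* Either $e$ drops by a factor of two during the step, or its integral over the step is at least $u/4$. There are at most $\log_2(n+1)+4(3q+1)/u=O(L)$ such steps.

(c) *All other iterations.* Consider $\Phi=|\log_2(\Delta e(\beta)/u)|$, which is initially at most $\log_2(2nu)$. The update of $\Delta$ lowers $\Phi$ by $1$ in case (c), and raises it by at most $1$ in cases (a) and (b). Updates of $\beta$ raise it by at most $\log_2(n+1)$ in total. Since $\Phi\ge0$, there are $O(L)$ iterations of kind (c).

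*Implementation.* Fix a bound $s=O(L)$ on the number of iterations. Run exactly $s$ iterations coherently, idling after termination and storing each answer in a fresh qubit. The values $\beta,\Delta,t$ are functions of earlier answers. The computation is thus a product of $O(s)$ unitaries, each a direct sum of tests, annealing steps and identities.

Replace all of them using Proposition 2.6(3). For annealing, use a smooth $g$ with $g(\vartheta)=\vartheta/2$ on $[-\pi/2,\pi/2]$. The filter bounds then hold on every branch, including those with wrong answers. Some $d=O(\sqrt s)$ makes the total error $O(s/d^2)$ at most $1/20$.

Theorem 2.4 compiles the product with error $1/20$ using $O((s+d)/\sqrt\delta)$ queries. Measuring the answers gives a possible ideal execution with probability at least $0.9$. ∎

### 3.2 General algorithm

Fix a good schedule. For $i<\ell$ define
$$A_i=\mathbb E_{\pi_{\beta_i}}\big[\min\{1,e^{-\Delta_i(H-t_i)}\}\big],\qquad B_i=\mathbb E_{\pi_{\beta_{i+1}}}\big[\min\{1,e^{\Delta_i(H-t_i)}\}\big],$$
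and let $A_\ell=\Pr_{\pi_{\beta_\ell}}[H=0]$. Lemma 3.1 gives $A_i,B_i\ge\frac67e^{-3}>\frac1{25}$. Also $A_\ell\ge1/2$, because $Z(\beta_\ell)\le Z(\infty)+|\Omega|e^{-q}\le2Z(\infty)$.

Comparing the sums term by term gives the bridge identity $Z(\beta_{i+1})B_i=e^{-\Delta_it_i}Z(\beta_i)A_i$. Hence
$$\ln Z(\infty)=\ln|\Omega|-\sum_{i<\ell}\Delta_it_i+\Lambda,\qquad\Lambda=\ln A_\ell+\sum_{i<\ell}(\ln A_i-\ln B_i),\tag{3}$$
and $|\Lambda|\le4(\ell+1)$.

For $\theta\in[0,1]$, we define a unitary $\mathrm{Sweep}(\theta)$ from parts 1 and 2 of Proposition 2.6. For each $i<\ell$, it applies the phase $e^{i\theta\ln A_i}$, anneals to $|\pi_{\beta_{i+1}}\rangle$, and applies the phase $e^{-i\theta\ln B_i}$. It then applies $e^{i\theta\ln A_\ell}$ and anneals back along the schedule. It is a product of $4\ell+1$ unitaries with $O(1/\sqrt\delta)$-filters, and it satisfies exactly
$$\mathrm{Sweep}(\theta)|\pi_0\rangle=e^{i\theta\Lambda}|\pi_0\rangle.\tag{4}$$

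**Algorithm 3. Parallel partition function estimator.**

1. Compute a schedule with Proposition 3.2.
2. Set $p=\min\left\{P,\left\lceil\frac{L}{\epsilon(L+\ln(1/\epsilon))}\right\rceil\right\}$, $r=\lceil80/(\epsilon p)\rceil$ and $K=4(\ell+1)pr$.
3. Distribute $K^{-1/2}\sum_{k=0}^{K-1}|k\rangle^{\otimes p}$ among $p$ processors. Each one also prepares $|\pi_0\rangle$.
4. Each processor applies $\sum_k|k\rangle\langle k|\otimes\mathrm{Sweep}(k/K)^r$, compiled as a single product by Theorem 2.4 with error $1/(20p)$.
5. Each processor applies the inverse Fourier transform over $\mathbb Z_K$ to its first register and measures it. Let $y$ be the sum of the outcomes, and let $\tilde\vartheta\in(-\pi,\pi]$ equal $2\pi y/K$ modulo $2\pi$.
6. Output $\tilde Z=|\Omega|\exp\big(4(\ell+1)\tilde\vartheta-\sum_i\Delta_it_i\big)$.

**Theorem 3.3 (Parallel partition function estimator).** *For every $P\ge1$ and $\epsilon\in(0,1)$, Algorithm 3 outputs $\tilde Z$ with $|\tilde Z-Z(\infty)|\le\epsilon Z(\infty)$ with probability at least $2/3$. In the worst case it uses at most $P$ processors,*
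$$O\left(\frac1{\sqrt\delta}\left(\frac L{\epsilon P}+L+\log\frac1\epsilon\right)\right)$$
*rounds, and $O(L/(\epsilon\sqrt\delta))$ queries in total.*

*Proof.* *Correctness.* Suppose the schedule is good and step 4 is exact. Put $\vartheta=\Lambda/(4(\ell+1))\in[-1,1]$. By (4), the shared state becomes $K^{-1/2}\sum_ke^{ik\vartheta}|k\rangle^{\otimes p}$. A tuple of outcomes with sum $y$ has amplitude
$$K^{-(p+1)/2}\sum_ke^{ik(\vartheta-2\pi y/K)}.$$
Each residue of $y$ modulo $K$ arises from $K^{p-1}$ tuples, so it has the usual phase estimation distribution.

By Lemma A.3, $|\tilde\vartheta-\vartheta|\le12\pi/K$ with probability at least $0.9$. There is no wraparound, since $|\vartheta|\le1$ and $12\pi/K<1$. Equation (3) then gives
$$|\ln\tilde Z-\ln Z(\infty)|\le\frac{12\pi}{pr}\le\frac\epsilon2,$$
which implies the claimed relative error. Compilation changes the joint state by at most $1/20$. The total failure probability is at most $0.1+0.1+0.05<1/3$.

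*Complexity.* Step 1 makes $O(L/\sqrt\delta)$ queries. In step 4, each processor makes
$$O\left(\frac{(4\ell+1)r+\log(20p)}{\sqrt\delta}\right)=O\left(\frac1{\sqrt\delta}\left(\frac L{\epsilon p}+L+\log\frac1\epsilon\right)\right)$$
queries, whether or not the schedule is good. The bound on rounds follows from $L/(\epsilon p)\le L/(\epsilon P)+L+\ln(1/\epsilon)$. The bound on the total follows from $p(L+\ln(1/\epsilon))=O(L/\epsilon)$. ∎

After step 3, the processors communicate only to add their classical outcomes.

**Remark 3.4 (Classical temperatures).** Choose the smooth functions $g$ in the Gevrey class of order two. Their Fourier coefficients then decay as $e^{-\Omega(\sqrt k)}$, so a polylogarithmic degree $d$ suffices. Compile every factor separately with error $1/\mathrm{poly}(L/\epsilon)$, and measure each test at once. Each factor involves at most two classically known temperatures. Theorem 3.3 therefore holds without temperatures in superposition, up to a factor $\mathrm{polylog}(L/\epsilon)$.

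### 3.3 Application

**Counting $k$-colorings.** Consider a graph with $v$ vertices and bounded degree, and a constant $k$ above twice the maximum degree. Here $q,n=O(v)$ and $1/\delta=O(v\log v)$; see [CH23, Section 4.2], where the resulting cost is $\tilde O(v^{5/4}/\epsilon)$. Theorem 3.3 uses $O(v\log v/\epsilon)$ steps in total. With $\lceil1/\epsilon\rceil$ processors it takes $O(v\log v+\sqrt{v\log v}\,\log(1/\epsilon))$ rounds.

## 4 Lower bound

**Theorem 4.1 (Optimality).** *There is a constant $c>0$ with the following property. Let $q\le n\le e^q-1$, let $\epsilon,\delta\in[e^{-cq},c]$, and let $P\le e^{cq}$. Suppose a $P$-processor algorithm estimates $Z(\infty)$ to relative error $\epsilon$, with probability at least $2/3$, on all instances with parameters $q,n,\delta$. Then its worst-case number of rounds is*
$$\Omega\left(\frac1{\sqrt\delta}\left(\frac L{\epsilon P}+L+\log\frac1\epsilon\right)\right).$$

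The theorem follows from Propositions 4.3 and 4.4. Its hypotheses force $q\ge c^{-1}\ln(1/c)$, so $q$ is large when $c$ is small.

### 4.1 Hard instances

Set
$$r=\left\lfloor\frac{\log_2n}8\right\rfloor,\quad u=\left\lfloor\sqrt{\frac q{4r}}\right\rfloor,\quad\ell=ur,\quad m=\left\lfloor\frac1{34\sqrt\delta}\right\rfloor,\quad h=\left\lfloor\log_2\frac1{4\epsilon}\right\rfloor.$$
These are positive integers, with $\ell=\Theta(L)$ and $q/16\le u\ell\le q/4$.

We define *levels* $j=-h,\dots,\ell$, each with an energy $E_j$ and a size $N_j$. For $j\le0$, let $E_j=0$ and $N_j=2^{\lfloor q/4\rfloor+j}$. For $j=\alpha u+i$ with $0\le\alpha<r$ and $1\le i\le u$, let
$$E_j=E_{j-1}+g_j,\qquad N_j=2^{a_j}N_{j-1},\qquad\text{where }g_j=2^\alpha,\quad a_j=2u+1-i.$$
Level $j$ consists of $m$ *cells*, each with $N_j$ points of energy $E_j$. The cells partition $\Omega$ and are arranged on a path by decreasing level. We have $E_\ell\le u2^r\le n$ and $|\Omega|\le2m\,2^{3q/4}\le e^q$.

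Given such a partition $S=(S_v)$, let $w_v$ be the total Gibbs weight of cell $v$. For neighboring cells put $Q_\beta(v,v')=\frac14\min\{1,w_{v'}/w_v\}$, and put the remaining probability on the diagonal. Define
$$M_\beta(x,y)=Q_\beta(v,v')/|S_{v'}|\qquad(x\in S_v,\ y\in S_{v'}).$$
This chain is ergodic and reversible for $\pi_\beta$. Its nonzero eigenvalues are those of $Q_\beta$.

**Lemma 4.2 (Spectral gap).** *For every $\beta$, the gap of $M_\beta$ is at least $\delta$. This remains true if the cell sizes are multiplied by factors in $[3/4,3/2]$, with or without deleting level $-h$.*

*Proof.* Start with the original sizes, and let $\omega_j=N_je^{-\beta E_j}$. For $j\ge1$, the numbers $b_j=a_j/g_j$ satisfy $b_j-b_{j+1}=1/g_j$, and
$$\log_2(\omega_j/\omega_{j-1})=g_j(b_j-\beta/\ln2).$$
For $j\le0$ this logarithm equals $1$. Let $j^*$ be the largest $j\ge1$ with $b_j\ge\beta/\ln2$, or $0$ if there is none. The weights are maximal at $j^*$. Moving away from $j^*$, they at least halve at every step after the first.

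For each edge of the path, one of its two sides therefore has total weight at most $3m$ times the smaller endpoint weight. After the allowed modifications, this holds with $6m$. So the stationary flow across an edge is at least $1/(24m)$ times the mass of its lighter side.

Consider an interval of cells with mass at most $1/2$. If it lies on the lighter side of one of its boundary edges, its outgoing flow is at least $1/(24m)$ times its mass. Otherwise the lighter sides make up its complement, and the same bound holds. Every set is a union of nonadjacent intervals, so the conductance is at least $1/(24m)$. Lemma A.4 gives a gap of at least $1/(1152m^2)\ge\delta$. ∎

Let $|S_v\rangle$ be the uniform superposition over $S_v$. Controlled on $x\in S_v$, we let $U_\beta$ be the reflection that exchanges $|\perp\rangle$ with
$$|p_v\rangle=\sum_{v'}\sqrt{Q_\beta(v,v')}\,|S_{v'}\rangle$$
and fixes their orthogonal complement. Queries act trivially when $x=\perp$. Call the resulting oracle $O(S,Q)$. It has two stability properties.

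- It is block diagonal in $x$. Changing $|p_v\rangle$ by $\kappa$ in norm changes the corresponding blocks by $O(\kappa)$.
- If the size ratios between $v$ and its neighbors change by factors $1+O(\kappa)$, the numbers $\sqrt{Q_\beta(v,v')}$ change by $O(\kappa)$, uniformly in $\beta$. This uses $Q_\beta(v,v)\ge1/2$.

Call the first cell the *reservoir*. Call the cells of levels $j\le\lfloor\ell/2\rfloor$ *hidden*, and list them in path order as $C_1,\dots,C_D$, where $D=m(\lfloor\ell/2\rfloor+1+h)$. The first $D_0=m\lfloor\ell/2\rfloor$ of them have positive energy. Let $\nu$ be their total size $\sum_{k\le D}|C_k|$ divided by the size of the reservoir. Then
$$\nu\le2m\,2^{-q/32},\qquad N_{-h}\ge2^{q/5},\qquad D\le mq,\qquad m,P,1/\epsilon\le e^{cq}.\tag{5}$$
Consequently, any fixed polynomial in $D,P,1/\epsilon$, multiplied by $\sqrt\nu$ or $N_{-h}^{-1/3}$, can be made arbitrarily small by taking $c$ small. We call such quantities *negligible*.

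### 4.2 Number of rounds

**Proposition 4.3 (Depth).** *The algorithm uses more than $D-m=\Omega((L+\log(1/\epsilon))/\sqrt\delta)$ rounds.*

*Proof.* Choose the partition uniformly at random. Let $O_k$ be the oracle of the instance obtained by merging $C_{k+1},\dots,C_D$ into the reservoir and removing them from the path. By Lemma 4.2, both $O_D$ and $O_{D-m}$ are valid inputs. Their values of $Z(\infty)$ are
$$mN_0(2-2^{-h})\qquad\text{and}\qquad mN_0(2-2^{1-h}).$$
Since $2^{-h}\ge4\epsilon$, no estimate is correct for both.

Suppose the algorithm has $T\le D-m$ rounds, and defer its measurements. Consider the hybrid execution that uses $O_t$ in round $t$. Let $\psi_t$ be its state just before that round.

This state is determined by $C_1,\dots,C_{t-1}$ and the non-hidden cells other than the reservoir. Given these cells, $C_t\cup\dots\cup C_D$ is a uniformly random subset of the remaining points, of density at most $\nu$. So the part of $\psi_t$ in which some processor queries a point $x$ of this subset has expected squared norm at most $P\nu$.

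Let $k\ge t$. For $x$ outside that subset, the blocks of $O_k$ and $O_t$ differ only through the reservoir. Its size changes by a factor $1+O(\nu)$, and its uniform superposition changes by $O(\sqrt\nu)$. The blocks thus differ by $O(\sqrt\nu)$, and
$$\mathbb E\,\big\|(O_k^{\otimes P}-O_t^{\otimes P})\psi_t\big\|\le2\sqrt{P\nu}+O(P\sqrt\nu).$$
Telescoping over the rounds, the final state under each of $O_D$ and $O_{D-m}$ is within expected distance $O(TP\sqrt\nu)$ of the final hybrid state. This is negligible by (5). The algorithm cannot then succeed with probability $2/3$ on both inputs. ∎

### 4.3 Total number of queries

**Proposition 4.4 (Work).** *The algorithm makes $\Omega(D_0/\epsilon)=\Omega(L/(\epsilon\sqrt\delta))$ queries in total.*

*Proof.* Define new sizes by multiplying $|C_k|$ by $1+4\epsilon\min\{1,k/D_0\}$ and rounding up. Take the additional points from the reservoir. Let $S,S'$ be uniformly random partitions with the old and new sizes, and let $Q,Q'$ be the corresponding cell chains.

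Both inputs are valid by Lemma 4.2, and $Z(\infty)$ grows by a factor of at least $1+4\epsilon>(1+\epsilon)/(1-\epsilon)$. Thresholding the estimate thus distinguishes $O(S,Q)$ from $O(S',Q')$, with a difference of at least $1/3$ in acceptance probability. Suppose this takes at most $c'D_0/\epsilon$ queries, for a small constant $c'$.

*Changing the transition probabilities.* Neighboring size ratios change by a factor
$$1+O(\epsilon/D_0+1/N_{-h}+\nu)=1+O(\epsilon/D_0).$$
Hence $\|O(S,Q)-O(S,Q')\|=O(\epsilon/D_0)$. The second oracle is a well-defined unitary, although it need not be a valid input. For small $c'$, this replacement changes the acceptance probability by at most $1/10$.

*Changing the cells.* Keep $Q'$ fixed and change the sizes of $C_1,\dots,C_D$ one at a time, adjusting the reservoir. Some change, say that of $C_k$ from size $s$ to size $s'$, alters the acceptance probability by at least $1/(5D)$. By averaging, we can fix every cell except $C_k$ and the reservoir while keeping this difference. Then $C_k$ is a uniformly random subset of a known set $\Omega'$, and
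$$N_{-h}\le s<s'\le2s,\qquad s/|\Omega'|=O(\nu).$$

We simulate a query with $O(1)$ membership and state-generation queries for $C_k$. Membership determines the cell and the energy of $x$. Let $J_v$ be the reflection exchanging $|S_v\rangle$ with a new basis vector $|\perp_v\rangle$, and let $J=\prod_vJ_v$. The block of $U_\beta$ for $x\in S_v$ is the conjugate by $J$ of the known reflection that exchanges $|\perp\rangle$ with $\sum_{v'}\sqrt{Q'_\beta(v,v')}\,|\perp_{v'}\rangle$.

The factor of $J$ belonging to $C_k$ takes $O(1)$ state-generation queries. The factor belonging to the reservoir is approximated within $O(\sqrt\nu)$ by using $|\Omega'\rangle$ in place of $|\Omega'\setminus C_k\rangle$. All other factors are known. By (5), the accumulated simulation error is negligible compared with $1/D$.

Repeat the simulation $O(D^2)$ times with independent random relabelings of $\Omega'$. This distinguishes sets of size $s$ from sets of size $s'$ with bounded error, using $O(D^3/\epsilon)$ queries. Lemma A.5 requires $\Omega(\min\{N_{-h}^{1/3},\nu^{-1/2}\})$ queries, which contradicts (5). ∎

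## A Algorithmic and analytic primitives

The proofs use the following known results.

**Lemma A.1 (Realization, [AM02, Chapter 6]).** *If $f$ is analytic with $|f|\le1$ on the open unit disc, there are a Hilbert space $\mathcal K$ and a contraction $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ on $\mathbb C\oplus\mathcal K$ such that $f(w)=a+wb(I-wd)^{-1}c$.*

**Lemma A.2 (Oblivious amplitude amplification, [BCC+15]).** *If a unitary $U$ has block $B$ on the all-zero ancilla state, there is a circuit with block $3B-4BB^\dagger B$ that uses $U$ twice, $U^\dagger$ once, and reflections on the ancillas.*

**Lemma A.3 (Phase estimation, [BHMT02, Theorem 11]).** *Apply the inverse Fourier transform over $\mathbb Z_K$ to $K^{-1/2}\sum_ke^{ik\vartheta}|k\rangle$ and measure $y$. With probability at least $0.9$, the angle $2\pi y/K$ is within $12\pi/K$ of $\vartheta$ modulo $2\pi$.*

**Lemma A.4 (Cheeger's inequality, [SJ89]).** *Suppose that in a reversible Markov chain, every set of stationary mass at most $1/2$ has outgoing stationary flow at least $\Phi$ times its mass. Then the second-largest eigenvalue is at most $1-\Phi^2/2$.*

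**Lemma A.5 (Counting with quantum states, consequence of [BR20, Theorem 1]).** *Let $s<s'\le2s$ and $N\ge5s$. Suppose $C\subseteq[N]$ is accessed through a membership oracle and a unitary preparing its uniform superposition, with inverses and controls allowed. Distinguishing $|C|=s$ from $|C|=s'$ with bounded error requires $\Omega(\min\{s^{1/3},\sqrt{N/s}\})$ queries.*
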